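# A Short Proof of the QADMM Complexity Bound for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nie, An and Wen stated a complexity bound for solving semidefinite programs (SDPs) on a quantum computer, based on an inexact alternating direction method of multipliers (QADMM). We give a short proof that this bound is attained, with the same input model and accuracy guarantee, and with no worse dependence on any parameter. The proof eliminates both matrix iterates. What remains is one telescoping inequality and the Fourier series of $|\sin\varphi|$, together with standard quantum primitives. Some change of algorithm is necessary: we show that QADMM can fail with the polynomial degree and tolerances prescribed for it. We also give a short proof of the ergodic convergence theorem for inexact ADMM, with the corrections it requires.

## 1 Introduction

Semidefinite programming (SDP) optimizes a linear function over an affine slice of the positive semidefinite (PSD) cone. Let $C,A^{(1)},\dots,A^{(m)}$ be real symmetric $n\times n$ matrices and let $b\in\mathbb R^m$. Put $\mathcal A(X)=(\langle A^{(i)},X\rangle)_{i=1}^m$ and $\mathcal A^*(y)=\sum_i y_iA^{(i)}$. The primal and dual problems are
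$$
\begin{aligned}
&\min_X\ \langle C,X\rangle &&\text{s.t.}\quad \mathcal A(X)=b,\quad X\succeq0,\\
&\min_{y,S}\ f(y):=-b^\top y &&\text{s.t.}\quad \mathcal A^*(y)+S=C,\quad S\succeq0 .
\end{aligned}\tag{1.1}
$$

We work in the setting of Nie, An and Wen [1]. The data satisfy $\|C\|_F,\|A^{(i)}\|_F\le1$, and the $A^{(i)}$ have $s_A$ nonzero entries in total. Some optimal triple with zero duality gap obeys known bounds $\|X^*\|_F\le R_X$, $\|y^*\|_1\le R_y$ and $\|S^*\|_F\le R_S$. The spectrum of $\mathcal A\mathcal A^*$ lies in a known interval $[\sigma^2/\kappa_A^2,\sigma^2]$ with $\sigma>0$, as the linear solver in [1] also requires. We write
$$R=R_X+R_S,\qquad B=1+R_y,$$
and take $\epsilon\le1\le R$. The normalization $R\ge1$ is implicit in the passage from Corollary 4.1 to Corollary 4.2 of [1].

A pair $(y,S)$ with $S\succeq0$ is *$\epsilon$-accurate* if
$$f(y)-f(y^*)\le\epsilon,\qquad \|\mathcal A^*(y)+S-C\|_F\le\epsilon. \tag{1.2}$$
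To *produce* such a pair is to output $y$ and an array within Frobenius distance $\epsilon$ of $S$. This matches the implementation in [1, §3.2], which stores a tomographic estimate of $S$ and does not project it onto the cone. An exactly PSD array would take a further eigendecomposition, which neither paper includes.

Among classical methods, ADMM was developed for (1.1) by Wen, Goldfarb and Yin [2]. The ergodic $O(1/K)$ rate of ADMM is due to He and Yuan [3]. The shortest proof we know is that of Lu and Yang [4], who also allow errors in the optimality conditions on a bounded domain. Another route applies Nesterov's acceleration [5] to a quadratic penalty [6]. D'Aspremont [7] showed, with SDP in view, that acceleration tolerates bounded gradient errors.

Quantum SDP solvers have been built from multiplicative weights [8], interior point methods [9], and first-order methods in the dual vector alone [10, 11]. The main theorem of [1], Theorem 4.2 there, asserts that QADMM produces an $\epsilon$-accurate pair with $O((s_A+n^2)(R_X^2+R_S^2)/\epsilon)$ classical operations and
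$$\widetilde O\Big(\big(m\kappa_A^2B^2+n^2(\kappa_A^2B+R_X)\big)\frac{R^3}{\epsilon^3}\Big) \tag{1.3}$$
quantum gates and queries. We know of no other derivation of these bounds.

### 1.1 Our Contributions

1. **A short proof of the bounds.** Theorem 4.2 achieves (1.2) within (1.3), using only $O(s_A+n^2)$ classical operations. Table 1 lists what the proof dispenses with.

2. **A necessary correction.** Our algorithm is not QADMM. As a claim about QADMM with its prescribed degree and tolerances, the theorem of [1] is false (Proposition C.1). Its proof bounds the polynomial error in spectral norm and then uses it in Frobenius norm. We therefore prove the full guarantee and cost for a simpler iteration on the same augmented Lagrangian.

3. **Ergodic convergence of inexact ADMM.** Our proof does not need [1, Theorem 4.1]. Since that result is of independent interest, we prove a corrected form of it as Theorem 4.3.

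| | Nie, An and Wen [1] | This paper |
|---|---|---|
| Iterates | a vector and two matrices | vectors only |
| Error parameters | eight | one |
| Linear systems | quantum solver and norm estimation | none |
| PSD projection | monotone polynomial approximation | one explicit series |
| Tomography | dimensions $m$ and $n^2$ | dimension $m$ |

*Table 1: Ingredients of the two arguments.*

The ingredients are known. The iteration and its analysis are those of Auslender–Teboulle and Tseng [12], with the error model of [7], applied to a penalty as in [6]. Estimating a sum level by level is the idea of multilevel Monte Carlo [13], which has quantum versions in [14, 15]. Our contribution is their combination, chiefly the gradient estimate in Lemma 4.1.

### 1.2 Organization

Section 2 states the tools, Section 3 gives the algorithm, and Section 4 counts its cost. Section 5 concludes. Appendices A and B contain the deferred proofs, and Appendix C contains the counterexamples.

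### 1.3 Notations

For symmetric $M$, its projection onto the PSD cone is $M_+$. Thus $M=M_+-(-M)_+$, and the two parts are orthogonal. The norm $\|\cdot\|$ is Frobenius or Euclidean, and $\|M\|_2$ is the spectral norm. The vector $\operatorname{vec}M$ lists the rows of $M$. The matrix $\mathbf A$ has rows $\operatorname{vec}A^{(i)}$, so $\mathcal A(M)=\mathbf A\operatorname{vec}M$. Set
$$\mathcal Y=\{y:\|y\|_1\le R_y\},\qquad \rho(y)=\|(\mathcal A^*(y)-C)_+\|.$$
Then $\rho(y)$ is the distance from $C-\mathcal A^*(y)$ to the PSD cone.

For a polynomial $p=\sum_jc_jT_j$ in the Chebyshev basis, let $\|p\|_T=\sum_j|c_j|$. This bounds $|p|$ on $[-1,1]$. The notation $\widetilde O$ hides polylogarithmic factors in the parameters and in the inverse failure probability.

## 2 Preliminaries

### 2.1 Optimality conditions

We have $b=\mathcal A(X^*)$, $C=\mathcal A^*(y^*)+S^*$ and $\langle X^*,S^*\rangle=0$. Hence, for every $y$,
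$$f(y)-f(y^*)=\langle X^*,C-\mathcal A^*(y)\rangle\ge-R\,\rho(y). \tag{2.1}$$
Applying $\sigma\|y\|\le\kappa_A\|\mathcal A^*(y)\|$ to a coordinate vector and to $y^*$ gives
$$\sigma\le\kappa_A,\qquad \sigma\|y^*\|\le\kappa_A(1+R_S)\le2\kappa_AR. \tag{2.2}$$
The $A^{(i)}$ are linearly independent, so $m\le n^2$.

### 2.2 Block-encodings and quantum random access memory

As in [1], the matrices $C$, $A^{(i)}$ and $\mathbf A$ are given in polynomial-size QRAM data structures. Quantum cost counts gates, including indexed-SWAP gates, and QRAM reads and writes. A matrix or column vector *costs $\tau$* if it is the top-left block of a unitary implementable at that cost.

The constructions below reach error $\xi$ with overhead $\operatorname{polylog}(1/\xi)$. An inverse-polynomial $\xi$ suffices throughout, so we treat them as exact.

**Proposition 2.1** ([16, Lemmas 50, 52, 53 and Theorem 30]).

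1. If stored matrices satisfy $\|M_i\|\le1$ and a stored vector satisfies $\|c\|_1\le1$, then $M=\sum_ic_iM_i$ and $\operatorname{vec}M$ each cost $\widetilde O(1)$.
2. Costs add under matrix products, and $M\otimes I$ costs no more than $M$.
3. If $M$ costs $\tau$, $t\ge1$ and $\|tM\|_2\le1/2$, then $tM$ costs $\widetilde O(t\tau)$.

We use part 3 only with $t=\sqrt m$, so its rotation angles depend only on $m$ and the precision. As in [1], compiling such angles is not counted.

### 2.3 Tomography

**Proposition 2.2** ([17]). If $v\in\mathbb R^m$ costs $\tau\ge1$, then with high probability $v$ can be estimated to $\ell_\infty$ error $\eta$ at cost $\widetilde O(m+\sqrt m\,\tau/\eta)$.

This is the algorithm behind [17, Theorem 23], whose $\ell_2$ form is the tomography used in [1]. It applies [17, Corollary 9], with precision $\eta/\sqrt m$, to the function $x\mapsto\langle x,v\rangle/\sqrt m$. That function is encoded by [17, Lemma 6], which permits $\|v\|<1$. For $\eta\ge1$ one simply returns zero.

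### 2.4 Eigenvalue transformation

**Proposition 2.3** ([18]; [16, Lemmas 9 and 52]). If a symmetric matrix $W$ costs $\tau$, and $p$ has degree at most $d\ge1$ with $\|p\|_T\le1$, then $p(W)$ costs $\widetilde O(d\tau)$.

## 3 Quantum penalty method for SDP

### 3.1 Inexact framework

The augmented Lagrangian of the dual problem is
$$f(y)+\langle X,\mathcal A^*(y)+S-C\rangle+\frac1{2\gamma}\|\mathcal A^*(y)+S-C\|^2 .$$
We fix $X=0$ and minimize over $S\succeq0$. This leaves
$$F(y)=f(y)+\frac{\rho(y)^2}{2\gamma},\qquad \nabla F(y)=-b+\frac1\gamma\mathcal A\big((\mathcal A^*(y)-C)_+\big). \tag{3.1}$$
Half the squared distance to a closed convex set is convex and has a 1-Lipschitz gradient. So $F$ is convex, and $\nabla F$ is $L$-Lipschitz with $L=\sigma^2/\gamma$.

Start from $y^0=z^0=0$. For $k\ge1$, put $\theta_k=2/(k+1)$ and
$$
\begin{aligned}
w^k&=(1-\theta_k)y^{k-1}+\theta_kz^{k-1},\\
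z^k&=\operatorname{Proj}_{\mathcal Y}\big(z^{k-1}-\tfrac{k}{2L}g^k\big),\qquad\text{where }\|g^k-\nabla F(w^k)\|_\infty\le\delta,\\
y^k&=(1-\theta_k)y^{k-1}+\theta_kz^k .
\end{aligned}\tag{3.2}
$$
The vectors $w^k,z^k,y^k$ all stay in $\mathcal Y$.

### 3.2 The algorithm

> **Algorithm 1.** Set $\gamma=\epsilon/(4R)$, $\delta=\epsilon/(4B)$ and $K=\lceil8\kappa_AR^{3/2}/\epsilon\rceil$.
>
> For $k=1,\dots,K$:
> 1. Form $w^k$ and write it to QRAM. This defines $W=(\mathcal A^*(w^k)-C)/B$, which is never written out.
> 2. Compute $u$ with $\|u-\mathcal A(W_+)\|_\infty\le\gamma\delta/B$ by Lemma 4.1.
> 3. Update $z^k$ and $y^k$ by (3.2), with $g^k=-b+Bu/\gamma$.
>
> Output $y^K$ and the array $C-\mathcal A^*(y^K)$.

### 3.3 Polynomial expansion of the projection

Step 2 uses the following expansion, in which terms of high degree are small. It is proved in Appendix A.

**Lemma 3.1.** On $[-1,1]$ we have $\max(0,x)=\sum_{\ell\ge0}p_\ell(x)$, for explicit polynomials $p_\ell(x)=x\,q_\ell(x)$ with
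$$\deg p_\ell\le2^{\ell+1},\qquad\|p_\ell\|_T\le2^{-\ell},\qquad\|q_\ell\|_T\le1 .$$

## 4 Complexity analysis

### 4.1 Iteration number

**Theorem 4.1.** The iteration (3.2) satisfies
$$F(y^K)\le F(y^*)+\frac{2L\|y^*\|^2}{K^2}+2R_y\delta .$$

The proof is in Appendix B.1.

**Corollary 4.1.** With the parameters of Algorithm 1, $f(y^K)-f(y^*)\le\epsilon$ and $\rho(y^K)\le\epsilon$.

*Proof.* By (2.2) and the choice of parameters, each of the last two terms in Theorem 4.1 is at most $\epsilon/2$. Write $\rho=\rho(y^K)$. Since $\rho(y^*)=0$,
$$f(y^K)-f(y^*)+2R\rho^2/\epsilon\le\epsilon .$$
This gives the first claim. With (2.1) it also gives $2R\rho^2/\epsilon\le\epsilon+R\rho$. If $\rho>\epsilon$, the left side exceeds $2R\rho$ and the right side does not. Hence $\rho\le\epsilon$. ∎

### 4.2 Complexity of the algorithm

**Lemma 4.1.** Let $w\in\mathcal Y$ be stored in QRAM, let $W=(\mathcal A^*(w)-C)/B$, and let $0<\eta\le1$. With high probability, $\mathcal A(W_+)$ can be estimated to $\ell_\infty$ error $\eta$ at cost
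$$\widetilde O\big(m+\sigma(m+\sqrt{mn})/\eta\big).$$

*Proof.* We estimate the terms of $\mathcal A(W_+)=\sum_\ell\mathcal A(p_\ell(W))$ separately.

1. *Truncation.* Let $J=\lceil\log_2(2\sqrt n/\eta)\rceil$. Then $\|\sum_{\ell>J}p_\ell(W)\|\le\sqrt n\,2^{-J}\le\eta/2$. Since $\|\mathcal A(M)\|_\infty\le\|M\|$, it suffices to estimate each term with $\ell\le J$ to error $\eta/(2J+2)$.

2. *Encoding a term.* By Proposition 2.1, $W$ and $\operatorname{vec}W$ cost $\widetilde O(1)$. So does the maximally entangled state $\operatorname{vec}(I/\sqrt n)$. There are two factorizations
$$\operatorname{vec}p_\ell(W)=\big(q_\ell(W)\otimes I\big)\operatorname{vec}W=\frac{\sqrt n}{2^\ell}\,\big(2^\ell p_\ell(W)\otimes I\big)\operatorname{vec}\frac I{\sqrt n}.$$
Let $\nu_\ell=\min(1,\sqrt n/2^\ell)$. Use the first factorization if $\nu_\ell=1$ and the second otherwise. By Lemma 3.1 and Proposition 2.3, $\operatorname{vec}p_\ell(W)/\nu_\ell$ costs $\widetilde O(2^\ell)$.

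3. *Applying $\mathcal A$.* We have $\|\mathbf A\|_2\le\sigma$, and hence $\|\mathbf A\|\le\sigma\sqrt m$. By Proposition 2.1, $\mathbf A/(2\sigma\sqrt m)$ costs $\widetilde O(1)$ and $\mathbf A/(2\sigma)$ costs $\widetilde O(\sqrt m)$. Therefore $\mathcal A(p_\ell(W))/(2\sigma\nu_\ell)$ costs $\widetilde O(2^\ell+\sqrt m)$.

4. *Tomography.* By Proposition 2.2, the required estimate of $\mathcal A(p_\ell(W))$ costs
$$\widetilde O\Big(m+\frac{\sigma\sqrt m}{\eta}\,\nu_\ell\,(2^\ell+\sqrt m)\Big).$$

Finally, $\nu_\ell(2^\ell+\sqrt m)\le\sqrt n+\sqrt m$, and there are only $J+1=\widetilde O(1)$ terms. ∎

**Theorem 4.2 (main theorem).** With high probability, Algorithm 1 produces an $\epsilon$-accurate pair using $O(s_A+n^2)$ classical operations and
$$\widetilde O\Big(\kappa_A^2\big(mB^2+n^2B\big)\frac{R^3}{\epsilon^3}\Big)$$
quantum gates and queries. Here the algorithm is run with $R_y$ replaced by $\min(R_y,\,2\kappa_AR\sqrt m/\sigma)$. In particular, both resource bounds of [1, Theorem 4.2] are attained.

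*Proof.* The new $R_y$ still bounds $\|y^*\|_1$, by (2.2). The claimed cost increases with $R_y$, so it suffices to prove it for the new value. For that value,
$$\sigma^2B\le\kappa_A(\kappa_A+2\kappa_AR\sqrt m)\le3\kappa_A^2Rn. \tag{4.1}$$

Let $S=(C-\mathcal A^*(y^K))_+$. By Corollary 4.1, the pair $(y^K,S)$ is $\epsilon$-accurate and the output array is within $\rho(y^K)\le\epsilon$ of $S$. Forming that array takes $O(s_A+n^2)$ classical operations.

Steps 1 and 3 take $\widetilde O(m)$ operations per iteration, since projection onto an $\ell_1$ ball reduces to sorting. We run them on the quantum processor and count them as gates. Step 2 is Lemma 4.1 with $\eta=\epsilon^2/(16RB^2)$. A union bound over its calls costs a logarithmic factor. Multiplying by $K$ and using $1,\sigma\le\kappa_A$, the total cost is
$$\widetilde O\Big(\kappa_A\big(\kappa_Am+\sigma\sqrt{mn}\big)B^2\,\frac{R^{5/2}}{\epsilon^3}\Big). \tag{4.2}$$
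The first term is within the claim. For the second, (4.1) and the AM–GM inequality give
$$\sigma\sqrt{mn}\,B^2\le\kappa_A\sqrt{3R}\,\sqrt{mB^2\cdot n^2B}\le\kappa_A\sqrt R\,(mB^2+n^2B).\qquad∎$$

When the other parameters are fixed, (4.2) shows that the gate count is in fact $\widetilde O(m+\sqrt{mn})$.

### 4.3 Ergodic convergence of inexact ADMM

This subsection is independent of Theorem 4.2. Let $\mathcal X$ and $\mathcal S$ be the sets of PSD matrices of norm at most $R_X$ and $R_S$. With penalty parameter 1, as in [1, §4.1], consider
$$
\begin{aligned}
\hat y^k&=-(\mathcal A\mathcal A^*)^{-1}\big(\mathcal A(X^{k-1}+S^{k-1}-C)-b\big),\\
V^k&=C-\mathcal A^*(\hat y^k)-X^{k-1},\qquad \hat X^k=(-V^k)_+,\qquad \hat S^k=(V^k)_+,\\
(X^k,S^k)&=\operatorname{Proj}_{\mathcal X\times\mathcal S}\big((\hat X^k,\hat S^k)+\Delta^k\big),\qquad\|\Delta^k\|\le\delta .
\end{aligned}\tag{4.3}
$$
The map $V\mapsto((-V)_+,V_+)$ is nonexpansive, and $\|\mathcal A^*(y)\|\le\|y\|_1$. So (4.3) contains the scheme (3.4) of [1], with $\delta$ the sum of its tolerances, provided all matrix errors are measured in Frobenius norm. The matrix $\tilde S^k$ averaged there is within $\delta$ of $\hat S^k$.

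**Theorem 4.3 (ergodic convergence).** Suppose $\mu:=R_X-\|X^*\|>0$. Put
$$D=\|(X^0-X^*,S^0-S^*)\|,\qquad E=\frac{D^2}{2K}+2R\delta .$$
Let $\bar y,\bar S$ be the averages of $\hat y^k,\hat S^k$ over $1\le k\le K$, and let $Z=\mathcal A^*(\bar y)+\bar S-C$. Then
$$\|Z\|\le\frac{2D}K+2\delta+\frac E\mu,\qquad f(\bar y)-f(y^*)\le E+\|X^*\|\,\|Z\| .$$

The proof is in Appendix B.2. Replacing the bound $R_X$ by $2R_X+R_S$ ensures $\mu\ge R/2$. For a start in $\mathcal X\times\mathcal S$ we have $D\le2R$, and then
$$\|Z\|\le\frac{4D}K+6\delta,\qquad f(\bar y)-f(y^*)\le\frac{D^2/2+4\|X^*\|D}{K}+5R\delta .$$
If $X^0=0$, then $\|X^*\|\le D$, and these are the rates of [1, Theorem 4.1]. That statement omits the margin $\mu$ and the term $\|X^*\|D/K$. Appendix C.2 shows that both are needed.

## 5 Conclusion

The accuracy and resource bounds stated by Nie, An and Wen can be attained in their QRAM model. The proof is short because the iteration needs only the $m$ numbers $\mathcal A(W_+)$, and these are much cheaper to estimate than $W_+$ itself. We leave open whether a method that writes out the ADMM matrix iterates can attain (1.3).

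## Appendix A. Polynomial expansion of the projection

*Proof of Lemma 3.1.* Put $x=\sin\varphi$. The Fourier series of $|\sin\varphi|$ gives
$$\max(0,x)=\frac x2+\sum_{j\ge1}c_j\sin^2j\varphi,\qquad c_j=\frac4{\pi(4j^2-1)}\le\frac1{2j^2}.$$
Moreover,
$$\sin^2j\varphi=\frac{1-(-1)^jT_{2j}(x)}2,\qquad \frac{\sin^2j\varphi}{x}=\sum_{i=1}^j\sin(2i-1)\varphi=\sum_{i=1}^j(-1)^{i-1}T_{2i-1}(x).$$
These two polynomials have $\|\cdot\|_T$ equal to $1$ and $j$.

Let $p_0=x/2$. For $\ell\ge1$, let $p_\ell$ collect the terms with $2^{\ell-1}\le j<2^\ell$. Summing over that range gives $\|p_\ell\|_T\le\sum1/(2j^2)\le2^{-\ell}$ and $\|q_\ell\|_T\le\sum1/(2j)\le1$. ∎

## Appendix B. Convergence analysis

### B.1 Proof of Theorem 4.1

Let $\lambda\le F$ be the affine function tangent to $F$ at $w^k$, and put $t_k=\|z^k-y^*\|^2$. We have $y^k-w^k=\theta_k(z^k-z^{k-1})$ and $\theta_k/2\le1/k$. Smoothness therefore gives
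$$F(y^k)\le\lambda(y^k)+\frac L2\|y^k-w^k\|^2\le(1-\theta_k)F(y^{k-1})+\theta_k\Big[\lambda(z^k)+\frac Lk\|z^k-z^{k-1}\|^2\Big].$$
Since $\|z^k-y^*\|_1\le2R_y$,
$$\lambda(z^k)\le F(y^*)+2R_y\delta+\langle g^k,z^k-y^*\rangle .$$
Since $z^k$ is a projection onto $\mathcal Y$ and $y^*\in\mathcal Y$,
$$\langle g^k,z^k-y^*\rangle\le\frac{2L}k\langle z^{k-1}-z^k,z^k-y^*\rangle=\frac Lk\big(t_{k-1}-t_k-\|z^k-z^{k-1}\|^2\big).$$
With $G_k=F(y^k)-F(y^*)-2R_y\delta$, the three inequalities combine to
$$k(k+1)G_k\le(k-1)k\,G_{k-1}+2L(t_{k-1}-t_k).$$
Summing over $k$ gives $K(K+1)G_K\le2L\|y^*\|^2$. ∎

### B.2 Proof of Theorem 4.3

The first step is the nonexpansiveness argument of [2], with its cross term retained. Let $P$ be the orthogonal projection onto the range of $\mathcal A^*$, and let $D_k=\|(X^k-X^*,S^k-S^*)\|$. Substituting the optimality conditions into (4.3) gives
$$(\hat S^k-S^*)-(\hat X^k-X^*)=P(S^{k-1}-S^*)-(\mathrm{Id}-P)(X^{k-1}-X^*).$$
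The two terms on the right are orthogonal. Square both sides, using $\langle\hat X^k,\hat S^k\rangle=\langle X^*,S^*\rangle=0$ and $\langle\hat X^k,S^*\rangle\ge0$:
$$\|\hat X^k-X^*\|^2+\|\hat S^k-S^*\|^2+2\langle X^*,\hat S^k\rangle\le D_{k-1}^2 .$$

Let $(X',S')$ be the projection of $(\hat X^k,\hat S^k)$ onto $\mathcal X\times\mathcal S$. Let $D'$ be its distance from $(X^*,S^*)$, and put $a_k=\|\hat X^k-X'\|$. Projection of a PSD matrix onto $\mathcal X$ is radial, so $\langle\hat X^k-X',X'-X^*\rangle\ge\mu a_k$. Hence
$$D'^2+2\mu a_k+2\langle X^*,\hat S^k\rangle\le D_{k-1}^2 .$$
Also $D_k\le D'+\delta$ and $D_k,D'\le2R$, so $D_k^2\le D'^2+4R\delta$. Summing over $k$ yields
$$D_K\le D+K\delta,\qquad \frac\mu K\sum_ka_k+\langle X^*,\bar S\rangle\le E .$$

The residuals telescope:
$$KZ=\sum_k(\hat X^k-X^{k-1})=X^K-X^0+\sum_k(\hat X^k-X^k).$$
Here $\|X^K-X^0\|\le2D+K\delta$ and $\|\hat X^k-X^k\|\le a_k+\delta$, which gives the first bound. The second follows from (2.1), since $f(\bar y)-f(y^*)=\langle X^*,\bar S-Z\rangle$. ∎

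## Appendix C. Why the corrections are needed

Nothing in this appendix is used in the proofs above.

### C.1 The polynomial degree in QADMM

The implementation in [1, §3.2] starts from zero and computes $\hat y^k$ and $V^k$ as in (4.3). With $e=\|C\|+\sum_i|\hat y^k_i|\,\|A^{(i)}\|+\|X^{k-1}\|$, it forms $e\,g_1(V^k/e)$ and $-e\,g_2(V^k/e)$. Here $g_1,g_2$ are polynomials of degree at most $d$, bounded on $[-1,1]$ by a constant $c$.

The two matrices then incur errors of norm at most $\delta_S$ and $\delta_X$, and are clipped to Frobenius balls to give $S^k$ and $X^k$. The output vector is determined by the sequence $(\hat y^k)$. Theorem 4.2 of [1] chooses $d,\delta_S,\delta_X$ independently of $n$.

**Proposition C.1.** Fix $d$, $c$ and $\delta_S,\delta_X>0$. For every sufficiently large $n$ divisible by 3, there are two instances with $m=\kappa_A=1$ and $R_X=R_y=R_S=2$ that have the following property. For any $g_1,g_2$ and $K$, some run within the tolerances, on one of the two instances, outputs a $y$ that belongs to no $\frac1{10}$-accurate pair.

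*Proof.* Take $A^{(1)}=A=I/\sqrt n$, $b=1$ and
$$C^\pm=\pm\frac1{\sqrt{2n}}\operatorname{diag}(2,-1,-1)\otimes I_{n/3}.$$
The optimum $y^*=\sqrt n\,\lambda_{\min}(C^\pm)$ is $-1/\sqrt2$ for $C^+$ and $-\sqrt2$ for $C^-$. Take $X^*$ proportional to the projector onto the lowest eigenspace. Then $\|X^*\|,\|S^*\|\le\sqrt3$.

Every eigenvalue of a matrix in the span of $A$ and $C^\pm$ has multiplicity at least $n/3$. So if $W$ lies in that span and $\|W\|\le1$, then $\|W^2\|\le\sqrt{3/n}$. Markov's inequality for polynomials gives $|g_i''|\le cd^4$, and therefore
$$\|g_i(W)-g_i(0)I-g_i'(0)W\|\le cd^4\sqrt{3/n}.$$
Clipping ensures $e\le8$. For large $n$, the permitted errors can thus replace each $g_i$ by its tangent line at 0 in every iteration. Choose these errors, and set all others to zero.

The iterates then stay in the span. In the orthonormal basis $(A,C^\pm)$ they obey the same recursion for both signs, so both runs output the same $y$. Accuracy for $C^+$ requires $y\ge-1/\sqrt2-1/10$. For $C^-$, this forces $\rho(y)\ge(1/\sqrt2-1/10)/\sqrt3>1/3$. ∎

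### C.2 The ergodic bounds

*The margin.* Let $A^{(1)}=A=I_2/\sqrt2$, $b=1$, $C=0$ and $R_X=1$. Then $(X^*,y^*,S^*)=(A,0,0)$ and $\mu=0$. Put $H=\operatorname{diag}(1,-1)/\sqrt2$. For small $t>0$, start (4.3) from $X^0=A\cos t+H\sin t$ and $S^0=0$.

Then $\hat y^1=1-\cos t$, $\hat S^1=0$ and $\hat X^1=A+H\sin t$. After the error $H(\tan t-\sin t)$ is added, the projection returns $X^0$. Repeating this with $\delta=\tan t-\sin t$ gives residual $1-\cos t=\Theta(\delta^{2/3})$ for every $K$. This is not $O(D/K+\delta)$.

*The term $\|X^*\|D/K$.* Let $n=m=1$, $A^{(1)}=C=b=1$, $R_X=2$ and $\delta=0$. Start from $X^0=1+D$ and $S^0=0$. Then $\hat y^1=1-D$, and $\hat y^k=y^*=1$ for $k\ge2$. The objective error is $D/K$, which is not $O(D^2/K)$ as $D\to0$.

## References

[1] H. Nie, D. An and Z. Wen. Quantum alternating direction method of multipliers for semidefinite programming. arXiv:2510.10056; version accepted in *Quantum*, 2026.

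[2] Z. Wen, D. Goldfarb and W. Yin. Alternating direction augmented Lagrangian methods for semidefinite programming. *Math. Program. Comput.* 2, 2010.

[3] B. He and X. Yuan. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM J. Numer. Anal.* 50, 2012.

[4] H. Lu and J. Yang. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165.

[5] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* 27, 1983.

[6] G. Lan and R. D. C. Monteiro. Iteration-complexity of first-order penalty methods for convex programming. *Math. Program.* 138, 2013.

[7] A. d'Aspremont. Smooth optimization with approximate gradient. *SIAM J. Optim.* 19, 2008.

[8] F. G. S. L. Brandão and K. M. Svore. Quantum speed-ups for solving semidefinite programs. *FOCS*, 2017.

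[9] B. Augustino, G. Nannicini, T. Terlaky and L. F. Zuluaga. Quantum interior point methods for semidefinite optimization. *Quantum* 7, 2023.

[10] B. Augustino et al. Fast zeroth-order convex optimization with quantum gradient methods. arXiv:2503.17356.

[11] N. Liu and M. M. Wilde. Fermi–Dirac thermal measurements: A framework for quantum hypothesis testing and semidefinite optimization. arXiv:2603.04061.

[12] A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.* 16, 2006. P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[13] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 2008.

[14] D. An, N. Linden, J.-P. Liu, A. Montanaro, C. Shao and J. Wang. Quantum-accelerated multilevel Monte Carlo methods for stochastic differential equations in mathematical finance. *Quantum* 5, 2021.

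[15] K. Chen, M. Gao, T. Li, Q. Wang and X. Wang. Quantum multi-level estimation of functionals of discrete distributions. arXiv:2605.03685.

[16] A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019. Numbering follows arXiv:1806.01838.

[17] J. van Apeldoorn, A. Cornelissen, A. Gilyén and G. Nannicini. Quantum tomography using state-preparation unitaries. *SODA*, 2023. Numbering follows arXiv:2207.08800.

[18] A. M. Childs, R. Kothari and R. D. Somma. Quantum algorithm for systems of linear equations with exponentially improved dependence on precision. *SIAM J. Comput.* 46, 2017.
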